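# CASCADES OVER A VC CLASS ARE CONVEX COMBINATIONS OF SHORT PRODUCTS WITH POLYNOMIAL MARGIN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Margin theory treats one convex combination of classifiers, whereas a detector for a rare class is a cascade of them. We show that, over a binary base class of finite VC-dimension, the second reduces to the first at polynomial cost. If the dual VC-dimension is $r$, then every Boolean function of $k$ base classifiers, and hence every cascade of them, is computed with margin $(4k)^{-18r}$ by one convex combination of signed products of at most $r$ of them. In the worst case the length $r$ is optimal, and the exponent is optimal up to a constant factor. With no assumption on the dimension, if the $k$ classifiers cut the space into $N$ cells, then products of length at most $4\ln N$ give margin $N^{-O(\log\log k)}$. This yields inclusion–exclusion formulas of nearly polynomial size for all finite set systems. Finally, for a fixed binary VC class with a consistency oracle and for arbitrary class distributions, a boosting algorithm comes within $\varepsilon$ of the asymmetric error of the best cascade of $k$ base classifiers, in time polynomial in $k$ and $1/\varepsilon$.

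**Keywords.** Asymmetric error, cascade, agnostic boosting, Sauer's lemma, inclusion–exclusion

## 1. INTRODUCTION

In an imbalanced classification problem, one class is rare and missing it is expensive. Face detection and medical screening are standard cases. Let $P_+$ and $P_-$ be the distributions of the two classes on a space $\mathcal X$. A score $f:\mathcal X\to\mathbb R$ is judged by its *asymmetric error* $R(f):=R_0(f)$, where

$$R_\delta(f):=\lambda_1P_+(f\le\delta)+\lambda_2P_-(f\ge-\delta).\tag{1.1}$$

We normalize the costs $\lambda_1,\lambda_2>0$ so that their sum is $1$. Pham and Cham [23] bounded $R(f)$, for every convex combination $f$ of base classifiers, in terms of the empirical version of $R_\delta(f)$, computed from a separate sample of each class.

Their aim was to explain the detectors of Viola and Jones [28]. Two questions lie between their bound and that aim.

First, such a detector is a *cascade*: it accepts an input only if each of several convex combinations exceeds its threshold. Can a cascade be replaced by one convex combination of simple classifiers without an exponential loss of margin?

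Secondly, boosting minimizes a convex surrogate of (1.1), and under label noise the minimizer can be poor [19]. Can a boosting algorithm match the asymmetric error of the best cascade, for all distributions, in polynomial time?

We answer both questions positively for every fixed binary base class of finite VC-dimension, given a consistency oracle for the second. The simple classifiers are products of a bounded number of base classifiers. The central result is a version of Sauer's lemma with polynomially bounded coefficients.

Section 2 discusses earlier work. Section 3 states the results, section 4 concludes, and section 5 contains the proofs.

## 2. RELATED WORK

Margin bounds for the convex hull

$$conv(\mathcal H):=\Big\{\sum_j w_jh_j:\ w_j\ge0,\ \sum_jw_j=1,\ h_j\in\mathcal H\Big\}\tag{2.2}$$

begin with Schapire *et al.* [25] and were refined by Koltchinskii and Panchenko [17, 18]. See [8, 14] for recent sharp results. These bounds are useful once a large margin is available. Alon *et al.* [2] asked which targets have a margin over a VC class, and gave quantitative answers for stumps and halfspaces. Boosting products of base classifiers was proposed by Kégl and Busa-Fekete [16].

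Suppose that $k$ classifiers with dual VC-dimension $r$ cut the space into $N$ cells. The algebraic proof of Sauer's lemma, due to Frankl and Pach [10] and Smolensky [27], shows that every function of the classifiers is a polynomial of degree at most $r$ in them. A margin requires small coefficients, and direct elimination gives a bound exponential in $k$.

Yang, Hanneke and Carbonell [30] used such an exponential bound, in dual form, for transfer learning. As we recall it, a step in their later paper [31] asserts the factor $(k-r)^2r$ for a single cell. That factor cannot hold for $r\ge3$ (see the end of section 5.5), and we do not rely on it.

For halfspaces and balls in fixed dimension, polynomial bounds follow from geometric inclusion–exclusion identities [21]. For arbitrary sets, Goaoc *et al.* [11] constructed inclusion–exclusion formulas with $N^{O(\log^2k)}$ terms and coefficients $\pm1$. They left open whether the sum of the absolute coefficients can be polynomial. The partial identification method of Wigderson and Yehudayoff [29] gives a sum of $N^{O(\log N)}$. Both bounds are superpolynomial even when $r$ is fixed. Later work on population recovery [20, 9] has better bounds for a different quantity, the norm of a sparse function after noise is applied.

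Boolean combinations of classifiers in fixed dimension were known to be efficiently learnable from exact labels, and, for halfspaces, under random label noise [4, 6]. Functions of halfspaces in high dimension are treated in [1]. Under arbitrary noise, the dimension-free method of [26] matches the $\delta$-margin error of a linear classifier in time exponential in $1/\delta$.

We borrow three ideas. Lemma 5.1 is a halving argument like that of [29], with the unequal threshold that is used in online learning to trade false positives against false negatives [13]. Our algorithm obtains boosting from regret minimization, as in [5]. It rounds by a threshold, as in [15]. The new step is to iterate the unequal halving argument, taking roughly a square root of the length of a conjunction each time.

## 3. MAIN RESULTS

Let $\mathcal H$ be a class of functions $\mathcal X\to\{-1,1\}$, with VC-dimension $d\ge1$. Its *dual VC-dimension* $r$ is the largest number of members whose joint values take all $2^r$ sign patterns. We assume $r\ge1$. The two dimensions are finite together [3]. We make the usual measurability assumptions and write $K$ for absolute constants.

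The *cells* of $h_1,\dots,h_k\in\mathcal H$ are the nonempty level sets of $x\mapsto(h_1(x),\dots,h_k(x))$. A *detector of size $k$* is any function $F:\mathcal X\to\{-1,1\}$ that is constant on the cells of some $k$ members of $\mathcal H$. It is a *cascade* if $F=1$ exactly when $f_j>\theta_j$ for all stages $j$, where each $f_j$ is a convex combination of $\pm h_1,\dots,\pm h_k$.

Write $h_S:=\prod_{i\in S}h_i$, with $h_\emptyset=1$. Let $\mathcal H^{(m)}$ consist of the products of at most $m$ members of $\mathcal H$, together with their negatives. Each of these is a decision tree of depth at most $m$. The *margin* of a detector $F$ over a class $\mathcal G$ is
$$\sup_{g\in conv(\mathcal G)}\ \inf_{x}F(x)g(x).$$

**Theorem 3.1.** *Let $r<\infty$, and let $F:\mathcal X\to[-1,1]$ be constant on the cells of $h_1,\dots,h_k\in\mathcal H$. Then, everywhere on $\mathcal X$,*

$$F=\sum_{|S|\le r}c_Sh_S\qquad\text{with}\qquad\sum_S|c_S|\le(4k)^{18r}.\tag{3.3}$$

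*In particular, every detector of size $k$ has margin at least $(4k)^{-18r}$ over $\mathcal H^{(r)}$.*

The proof is in section 5.1. The number of stages plays no role. Moreover, (3.3) is an identity and not only an agreement of signs. So if a detector of size $k$ has correlation $c>0$ with the labels under any distribution, then some member of $\mathcal H^{(r)}$ has correlation at least $c(4k)^{-18r}$.

The same method applies when the dimension is unbounded (section 5.2). Put $J:=\log_2\log_2(2k)$.

**Theorem 3.2.** *Let $h_1,\dots,h_k$ be arbitrary binary classifiers with $N\ge2$ cells, and let $F:\mathcal X\to[-1,1]$ be constant on the cells. Then*

$$F=\sum_{|S|\le4\ln N}c_Sh_S\qquad\text{with}\qquad\sum_S|c_S|\le N^{3J+1}.\tag{3.4}$$

If a base class distinguishes $N$ training examples from one another, then fewer than $N$ of its members do so. Hence every labelling of these examples has margin $N^{-O(\log\log N)}$ on them, over trees of depth at most $4\ln N$.

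**Corollary 3.1.** *Let $E_1,\dots,E_k$ be subsets of $\mathcal X$ that do not cover it, with $N\ge2$ cells and dual VC-dimension $r$. There are integers $c_S$ such that*

$$\mathbf 1_{E_1\cup\dots\cup E_k}=\sum_{S\ne\emptyset}c_S\mathbf 1_{\bigcap_{i\in S}E_i},\qquad\sum_S|c_S|\le\min\{N^{3J+3},(2k)^{17r}\}.\tag{3.5}$$

For the sum of the absolute coefficients, this lowers the exponent $O(\log^2k)$ of [11] to $O(\log\log k)$. It gives a polynomial bound whenever the dimension is bounded.

Next we replace the size $k$ by a margin. Let $Lip(\mathcal H)$ be the class of scores $f$ for which there are $h_j\in\mathcal H$ and weights $w_j\ge0$ of sum $1$ such that

$$|f(x)-f(x')|\le\sum_jw_j|h_j(x)-h_j(x')|\qquad\text{for all }x,x'.\tag{3.6}$$

This class contains $conv(\mathcal H)$. It also contains the score $\frac1m\min_{j\le m}(f_j-\theta_j)$ of an $m$-stage cascade, and the score $\min_j(\sum_{i\le j}w_ih_i-\theta_j)$ of a convex combination with any finite number of early exits.

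**Theorem 3.3.** *Let $r<\infty$ and $0<\delta\le1$. Put $B_\delta:=(2r/\delta)^{K_0r}$, where $K_0$ is a suitable absolute constant. For every $f\in Lip(\mathcal H)$ there is a detector $F\in B_\delta\cdot conv(\mathcal H^{(r)})$ with $F=1$ on $\{f>\delta\}$ and $F=-1$ on $\{f<-\delta\}$. In particular, $R(F)\le R_\delta(f)$ for all class distributions and costs.*

The proof is in section 5.3. These representations allow a convex method to compete with the error (1.1) itself.

As in [23], the training set $(x_i,y_i)_{i\le n}$ consists of $n_1$ examples from $P_+$ and $n_2$ from $P_-$, all independent. Put $a_i=\lambda_1/n_1$ for positive examples and $a_i=\lambda_2/n_2$ for negative ones. Let $n':=\min\{n_1/\lambda_1,n_2/\lambda_2\}$.

**Algorithm.** The parameter is $B\ge1$. Set $T=\lceil n'\rceil$ and $u_i^1=1$ for all $i$. For $j=1,\dots,T$:

1. Choose $g_j\in\mathcal H^{(r)}$ to maximize $\sum_ia_iu_i^jy_ig_j(x_i)$.
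2. Let $u_i^{j+1}$ be the point of $[0,1]$ nearest to $u_i^j+(1-By_ig_j(x_i))/(2B\sqrt T)$.

Let $\bar g=\frac1T\sum_jg_j$. Output $\bar g-\hat\theta$, where the threshold $\hat\theta$ minimizes the empirical asymmetric error on a second, independent training set with the same class sizes.

**Corollary 3.2.** *Let $d<\infty$.*

*(a) Run the algorithm with $B=B_\delta$. For all $P_+,P_-$ and $t>0$, with probability at least $1-e^{-t}$,*

$$R(\bar g-\hat\theta)\le\inf_{f\in Lip(\mathcal H)}R_\delta(f)+K\,\frac{B\sqrt{dr\ln(2r)}+\sqrt t}{\sqrt{n'}}.\tag{3.7}$$

*With $B=(4k)^{18r}$, the same bound holds with the infimum replaced by that of $R(F)$ over all detectors of size $k$.*

*(b) Suppose an oracle returns a member of $\mathcal H$ consistent with given labelled points, or reports that none exists. Then the algorithm needs $n^{O(dr)}$ arithmetic operations, classifier evaluations and oracle calls.*

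*(c) If $\mathcal H$ is finite, there is a randomized online algorithm using $O(r(|\mathcal H|+1)^r)$ operations per round with the following guarantee. On every sequence of $T$ examples, with $T$ known, its expected total cost exceeds that of every detector of size $k$ by at most $(4k)^{18r}\sqrt{\tfrac12T\ln|\mathcal H^{(r)}|}$. Here a miss costs $\lambda_1$ and a false alarm costs $\lambda_2$.*

The proof is in section 5.4. The leading constant in (3.7) is $1$, and the class probabilities do not appear. For a fixed $\mathcal H$ with such an oracle, excess error $\varepsilon$ is reached in time polynomial in $1/\varepsilon$ and in $k$ or $1/\delta$.

The last theorem shows that the dependence on $r$ is necessary (section 5.5).

**Theorem 3.4.** *For every $r\ge1$ there is a class $\mathcal H$ of dual VC-dimension $r$ such that (i) and (ii) hold for every positive multiple $k$ of $r$.*

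*(i) Some cascade of size $k$ has margin at most $(m/k)^r$ over $\mathcal H^{(m)}$ for every $m$, and has no positive margin if $m<r$.*

*(ii) For every binary class $\mathcal G$ of VC-dimension $v<\infty$, some cascade of size $k$ has margin at most $C_{r,v}(\ln(2k)/k)^{r/2}$ over $\mathcal G$.*

*(iii) If instead $\mathcal H$ is any class of infinite VC-dimension, then for every such $\mathcal G$ and every $k$, some cascade of size $k$ has margin at most $C_v\sqrt k\,2^{-k/2}$ over $\mathcal G$.*

Consequently, the cascades over $\mathcal H$ have inverse polynomial margin over some VC class if and only if $\mathcal H$ is itself a VC class.

## 4. CONCLUSION

Over a binary base class of finite dual VC-dimension $r$, any rule that combines $k$ classifiers can be replaced by one convex combination of trees of depth at most $r$. For fixed $r$ and large $k$, the worst-case margin is $k^{-\Theta(r)}$. Boosting such trees competes with the best cascade under arbitrary noise.

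The exponent is large for rich feature sets, so the results do not give useful numerical bounds for Haar features. Two questions remain open here: the best constant in the exponent of (3.3), which lies between $1$ and $18$, and whether $J$ in (3.4) and (3.5) can be replaced by a constant.

## 5. PROOFS

### 5.1. Proof for Theorem 3.1

We use Sauer's lemma for the dual class.

**Proposition 5.1** ([24]). *Any $w\ge r$ members of $\mathcal H$ have at most $(ew/r)^r$ cells.*

A *conjunction of width $w$* is a product of $w$ factors of the form $(1\pm h_i)/2$. The indicator of a cell is a conjunction of width $k$. A *signed sum* is a sum with coefficients $\pm1$, in which terms may repeat.

Fix functions $z_1,\dots,z_w:\mathcal X\to\{0,1\}$, and write
$$z_T:=\prod_{i\in T}z_i,\qquad A_S:=\prod_{i\in S}(1-z_i).$$

**Lemma 5.1.** *Let $0<\eta<1$, let $Y\subseteq\mathcal X$ be finite, and let $U\subseteq\{1,\dots,w\}$. On $Y$, the function $A_U$ equals a sum of terms $\pm z_TA_S$ with $S,T\subseteq U$, such that no set $T$ occurs twice and every term satisfies*

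$$\eta^{|T|}(1-\eta)^{|S|}\,|Y|\ge1.\tag{5.8}$$

*Proof.* We use induction on $|U|$, for all $Y$ at once. If $Y$ is empty, take the empty sum. Otherwise there are two cases.

*Case 1: for some $i\in U$, $z_i=1$ at more than $\eta|Y|$ points of $Y$.* Let $Y'=\{x\in Y:z_i(x)=0\}$, so that $|Y'|\le(1-\eta)|Y|$. Expand $A_{U\setminus\{i\}}$ on $Y'$ by induction, and multiply every term by $1-z_i$.

The result equals $A_U$ on $Y'$, and both vanish on $Y\setminus Y'$. Each $S$ gains one element and the sets $T$ are unchanged. Hence (5.8) for $Y'$ implies (5.8) for $Y$.

*Case 2: each set $Y_i=\{x\in Y:z_i(x)=1\}$, $i\in U$, has at most $\eta|Y|$ points.* This case includes $U=\emptyset$. By considering the least $i\in U$ with $z_i=1$, we get

$$A_U=1-\sum_{i\in U}z_iA_{\{j\in U:\,j<i\}}.\tag{5.9}$$

For each $i$, replace $A_{\{j\in U:\,j<i\}}$ by its expansion on $Y_i$, which exists by induction. Since $z_i$ vanishes on $Y\setminus Y_i$, the identity remains true on $Y$.

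In the terms coming from $i$, the set $T$ gains $i$ as its largest element. The term $1$ has $T=\emptyset$. So no $T$ occurs twice. The term $1$ satisfies (5.8) because $Y\ne\emptyset$, and the other terms satisfy it because $|Y_i|\le\eta|Y|$. ∎

Choosing $\eta$ small makes the number of terms polynomial in the number of cells.

**Lemma 5.2.** *Consider a conjunction of width $w$ whose classifiers have at most $e^\ell$ cells, where $0<\ell\le w/4$. On $\mathcal X$, it is a signed sum of at most $e^{3\ell}$ conjunctions of these classifiers, each of width at most $\sqrt{w\ell}$.*

*Proof.* Write the conjunction as $A_U$, with $U=\{1,\dots,w\}$ and each $z_i$ of the form $(1\pm h_i)/2$. Let $Y$ contain one point from each cell. Apply Lemma 5.1 with $\eta=\sqrt{\ell/w}\le1/2$. Both sides of the resulting identity are constant on cells, so it holds on $\mathcal X$.

Since $\eta\le1-\eta\le e^{-\eta}$, (5.8) gives $e^{\ell-\eta(|S|+|T|)}\ge1$. Hence every term has width at most $\ell/\eta=\sqrt{w\ell}$.

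Also, (5.8) gives $\eta^{|T|}e^\ell\ge1$. The sets $T$ are distinct, so the number of terms is at most
$$\sum_{T\subseteq U}\big(\eta^{|T|}e^\ell\big)^2=e^{2\ell}(1+\eta^2)^w\le e^{3\ell}.\qquad∎$$

Shorter conjunctions have fewer cells, so repeated applications become cheaper.

**Lemma 5.3.** *A conjunction of width $w$ over $\mathcal H$ is a signed sum of at most $\max\{1,w/r\}^{17r}$ conjunctions of the same classifiers, each of width at most $16r$.*

*Proof.* We use induction on $w$. Put $u=w/r$. There is nothing to prove if $u\le16$.

For $u>16$ we have $\ln(eu)\le\sqrt u\le u/4$. By Proposition 5.1, Lemma 5.2 applies with $\ell=r\ln(eu)$. It gives at most $(eu)^{3r}$ conjunctions of width at most $ru^{3/4}<w$. Apply the induction hypothesis to each. The total number of terms is at most
$$(eu)^{3r}u^{51r/4}=\big(e^3u^{63/4}\big)^r\le u^{17r},$$
because $e^3<32<u^{5/4}$. ∎

It remains to lower the degree from $16r$ to $r$. The *weight* of an expression $\sum_Sc_Sh_S$ is $\sum_S|c_S|$.

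**Lemma 5.4.** *Let $\rho=2(r+1)$. On $\mathcal X$, each product $h_S$ equals an expression of degree at most $r$ in the same classifiers, with weight at most $\rho^{|S|}$.*

*Proof.* We use induction on $|S|$. The claim is trivial for $|S|\le r$.

Otherwise choose $Q\subseteq S$ with $|Q|=r+1$. The classifiers indexed by $Q$ miss some sign pattern $\sigma$, so $\prod_{i\in Q}(1+\sigma_ih_i)=0$ on $\mathcal X$. Expanding this product writes $h_Q$ as a sum of terms $\pm h_{Q'}$, one for each $Q'\subsetneq Q$.

Multiply by $h_{S\setminus Q}$ and apply the induction hypothesis. The weight is at most
$$\sum_{j=1}^{r+1}\binom{r+1}{j}\rho^{|S|-j}=\rho^{|S|}\big((1+1/\rho)^{r+1}-1\big)\le(\sqrt e-1)\rho^{|S|}\le\rho^{|S|}.\qquad∎$$

We now prove the theorem. The function $F$ is a linear combination of the cell indicators, with coefficients in $[-1,1]$. Multiplying out a conjunction of width $w$ gives an expression of degree at most $w$ and weight at most $1$. If $k\le r$, this already proves (3.3), with weight at most $2^k$.

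If $k>r$, there are at most $(ek/r)^r$ cells. Apply Lemma 5.3 to each cell indicator, multiply out, and apply Lemma 5.4. Since $\rho\le4r$, the total weight is at most
$$(ek/r)^r\,(k/r)^{17r}\,(4r)^{16r}\le(4k)^{18r}.$$

Finally, $\mathcal H^{(r)}$ is symmetric, so $(4k)^{-18r}F\in conv(\mathcal H^{(r)})$. This gives the statement about the margin. ∎

### 5.2. Proof for Theorem 3.2 and Corollary 3.1

Put $\ell=\ln N>1/2$. Every subfamily of the classifiers has at most $e^\ell$ cells. Start from a conjunction of width $k$. In each round, apply Lemma 5.2 to every term of width greater than $4\ell$.

A round multiplies the number of terms by at most $N^3$. After $j$ rounds, every width $w$ satisfies
$$w/\ell\le\max\{4,(2k)^{2^{-j}}\}.$$
For $j=\lfloor J\rfloor$ we have $2^{j+1}\ge\log_2(2k)$, so the right-hand side equals $4$. The conjunction is therefore a signed sum of at most $N^{3J}$ conjunctions of width at most $4\ln N$. Multiplying out and summing over the $N$ cells proves (3.4).

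For the corollary, apply this procedure or Lemma 5.3 to $A=\prod_i(1-\mathbf 1_{E_i})$. A conjunction of width $w$ is a signed sum of at most $2^w$ products of the indicators $\mathbf 1_{E_i}$. So $A$ is an integer combination of such products. The sum of the absolute coefficients is at most $N^{3J}2^{4\ln N}\le N^{3J+3}$ in the first case, and at most $k^{17r}2^{16r}\le(2k)^{17r}$ in the second.

Evaluating at a point outside all the sets shows that the constant term is $1$. It therefore cancels in $1-A$, which is the indicator of the union. ∎

### 5.3. Proof for Theorem 3.3

**Proposition 5.2** (the net theorem [12]). *Consider a family of VC-dimension at most $v$, $v\ge1$, on a countable probability space, and let $0<\delta\le1$. Some set of at most $K(v/\delta)\ln(2/\delta)$ points meets every member of probability greater than $\delta$.*

Take $h_j$ and $w_j$ from (3.6), and give the index $j$ probability $w_j$. Consider the sets $D_{x,x'}=\{j:h_j(x)\ne h_j(x')\}$. By Proposition 5.1, they have at most $(10e)^{2r}<2^{10r}$ traces on any $10r$ indices. Their VC-dimension is thus less than $10r$.

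Proposition 5.2 gives $k\le K(r/\delta)\ln(2/\delta)$ indices that meet every $D_{x,x'}$ of probability greater than $\delta$. We may assume $k\ge1$. If $x$ and $x'$ lie in the same cell of these $k$ classifiers, then $D_{x,x'}$ has probability at most $\delta$. By (3.6), $|f(x)-f(x')|\le2\delta$. So no cell meets both $\{f>\delta\}$ and $\{f<-\delta\}$.

Set $F=1$ on the cells that meet $\{f>\delta\}$, and $F=-1$ elsewhere. Theorem 3.1 applies, and $(4k)^{18r}\le(2r/\delta)^{K_0r}$ for an absolute $K_0$. ∎

### 5.4. Proof for Corollary 3.2

Write $\mathcal G=\mathcal H^{(r)}$. By Theorems 3.1 and 3.3, it suffices to compete with every detector $F\in B\cdot conv(\mathcal G)$. Define
$$\varphi(s):=\min\{1,\tfrac12(1-Bs)_+\}.$$
For $\theta$ uniform on $[-1/B,1/B]$, any score $g$ and $y=\pm1$,

$$\Pr\nolimits_\theta\big(y(g(x)-\theta)\le0\big)=\varphi(yg(x)),\qquad\varphi(yF(x)/B)=\mathbf 1[F(x)\ne y].\tag{5.10}$$

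Let $\hat L(g)=\sum_ia_i\varphi(y_ig(x_i))$, and let $L(g)$ be its expectation for fixed $g$. Then $L(F/B)=R(F)$ and $L(g)=\mathbb E_\theta R(g-\theta)$.

**(a)** We first bound the training loss. Put $b_i^j=1-By_ig_j(x_i)$ and $\kappa=1/(2B\sqrt T)$, so that $|b_i^j|\le2B$. For every $u\in[0,1]$,
$$(u_i^{j+1}-u)^2\le(u_i^j-u)^2+2\kappa(u_i^j-u)b_i^j+4\kappa^2B^2.$$
Summing over $j$ gives $\sum_j(u-u_i^j)b_i^j\le2B\sqrt T$. Maximizing over $u$, we obtain

$$(1-By_i\bar g(x_i))_+\le\frac1T\sum_ju_i^jb_i^j+\frac{2B}{\sqrt T}.\tag{5.11}$$

Since $F/B\in conv(\mathcal G)$, the choice of $g_j$ implies
$$\sum_ia_iu_i^jb_i^j\le\sum_ia_iu_i^j(1-y_iF(x_i))\le2\hat L(F/B).$$
Multiply (5.11) by $a_i/2$ and sum over $i$. As $\sum_ia_i=1$, this yields

$$\hat L(\bar g)\le\hat L(F/B)+B/\sqrt T.\tag{5.12}$$

To pass to the true error, we use the standard Rademacher bound for convex hulls.

**Proposition 5.3** (see [17]). *Let $\mathcal G$ be a binary class of VC-dimension at most $v$, $v\ge1$. Let $\psi:\mathbb R\to[0,1]$ be $B$-Lipschitz, $B\ge1$. For $m$ i.i.d. points, with probability at least $1-e^{-t}$, the empirical and true means of $\psi\circ g$ differ by at most $K(B\sqrt v+\sqrt t)/\sqrt m$ for all $g\in conv(\mathcal G)$.*

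By Sauer's lemma, $\mathcal G$ has at most $2(1+(em/d)^d)^r$ traces on $m\ge d$ points. We may therefore take $v=Kdr\ln(2r)$. Apply Proposition 5.3 to each class, with $t+\ln4$ in place of $t$, and note that
$$\lambda_1/\sqrt{n_1}+\lambda_2/\sqrt{n_2}\le\sqrt{2/n'}.$$
With probability at least $1-e^{-t}/2$, (5.12) then gives, for all the detectors $F$ under consideration,
$$\inf_\theta R(\bar g-\theta)\le L(\bar g)\le R(F)+K(B\sqrt v+\sqrt t)/\sqrt{n'}.$$

The Dvoretzky–Kiefer–Wolfowitz inequality states that the empirical distribution function of $m$ i.i.d. values has uniform error greater than $s$ with probability at most $2e^{-2ms^2}$. Condition on $\bar g$, and apply this inequality to the values of $\bar g$ in each class of the second training set. With probability at least $1-e^{-t}/2$, the error $R(\bar g-\hat\theta)$ exceeds $\inf_\theta R(\bar g-\theta)$ by at most $K\sqrt{(1+t)/n'}$. This proves (a).

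**(b)** The class $\mathcal H$ has at most $(n+1)^d$ traces on the training set. Extending the traces one point at a time lists them all, with a representative for each, in at most $2n(n+1)^d$ oracle calls. Step 1 is then a search over $n^{O(dr)}$ signed products.

There are at most $n$ rounds, because $n'=\lambda_1n'+\lambda_2n'\le n$. The threshold is found by sorting.

**(c)** For $M$ experts and losses in a fixed interval of length $B$, exponential weights has regret at most $B\sqrt{\frac12T\ln M}$ [7, Theorem 2.2]. Use the members of $\mathcal G$ as experts, with $B=(4k)^{18r}$. There are at most $2(|\mathcal H|+1)^r$ of them.

Let $g_j\in conv(\mathcal G)$ be the mixture in round $j$. Predict the sign of $g_j(x_j)-\theta$, with $\theta$ drawn as in (5.10). Let $c_j\in\{\lambda_1,\lambda_2\}$ be the cost of a mistake in this round, and use the affine loss
$$\ell_j(g)=\tfrac12c_j\,\mathbf 1[By_jg_j(x_j)<1]\,(1-By_jg(x_j)).$$
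Its values on $\mathcal G$ lie in $[(1-B)/2,(1+B)/2]$.

By (5.10), the expected cost of the prediction is at most $\ell_j(g_j)$, while $\ell_j(F/B)$ is at most the cost of $F$. Since the losses are affine, some expert has total loss at most that of $F/B$. The regret bound completes the proof. ∎

### 5.5. Proof for Theorem 3.4

Let $\mathcal X=\{0,1,2,\dots\}^r$. For $1\le a\le r$ and $b\ge1$, let $h_{a,b}(x)=-1$ if $x_a=b$, and $h_{a,b}(x)=1$ otherwise. Two distinct members with the same $a$ are never both $-1$, while $h_{1,1},\dots,h_{r,1}$ take all sign patterns. The dual VC-dimension is therefore $r$.

Let $k=rs$. Given signs $\sigma_a(b)$ for $1\le b\le s$, put $\sigma_a(b)=1$ for all other $b$, and define $F_\sigma(x)=\prod_a\sigma_a(x_a)$. Each factor is affine in the classifiers $h_{a,b}$ with $b\le s$:
$$\sigma_a(x_a)=1-\sum_{b:\,\sigma_a(b)=-1}(1-h_{a,b}(x)).$$
So $F_\sigma$ is a cascade of size $k$. It has one stage $\sum_a\tau_a\sigma_a(x_a)<r-1$ for each sign vector $\tau$ with product $-1$.

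In each part below, we use the fact that a margin over $\mathcal G$ is at most $\sup_{g\in\mathcal G}\mathbb E[Fg]$, under any distribution on $\mathcal X$.

**(i)** Take $\sigma_a(b)=-1$ for $1\le b\le s$. Let the coordinates of $x$ be independent, each equal to $0$ with probability $1/2$ and otherwise uniform on $\{1,\dots,s\}$.

Consider $g\in\mathcal H^{(m)}$. After cancelling repeated factors in pairs, let $m_a$ be the number of its factors $h_{a,b}$ with $b\le s$. Coordinate $a$ contributes $\frac12-\frac12(1-2m_a/s)=m_a/s$ to the expectation. Hence
$$|\mathbb E[F_\sigma g]|=\prod_{a=1}^r\frac{m_a}s\le\Big(\frac mk\Big)^r.$$
If $m<r$, some $m_a$ is zero.

**(ii)** Let $x$ be uniform on $\{1,\dots,s\}^r$, and choose the $k$ signs independently and uniformly. For fixed $g$, the correlation $Z_g=\mathbb E_x[F_\sigma g]$ is a multilinear polynomial of degree $r$ in the signs, with $\mathbb EZ_g^2=s^{-r}$. Hypercontractivity [22, Theorem 9.21] gives $\|Z_g\|_q\le(q-1)^{r/2}\|Z_g\|_2$ for $q\ge2$.

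The class $\mathcal G$ has at most $M=(s^r+1)^v$ traces on the support. With $q=2+\ln M$,

$$\mathbb E\max_{g\in\mathcal G}|Z_g|\le M^{1/q}(q/s)^{r/2}\le e\,(q/s)^{r/2}.\tag{5.13}$$

Some choice of signs satisfies the same bound.

**(iii)** The dual VC-dimension is infinite [3], so some $k$ classifiers have $2^k$ cells. Every labelling of these cells is a cascade, with one stage for each rejected cell. Choose one point from each cell and label the cells at random. The calculation leading to (5.13), with $r=1$ and $s=2^k$, gives the claim. ∎

Finally, we justify the remark in section 2. On the space used in (i), let $\mu$ be the $r$-fold product of the signed measure with mass $1$ at $0$ and mass $-1/s$ at each of $1,\dots,s$. It is a multiple of a difference of two probability measures. The cell of the origin has measure $1$. A conjunction of width at most $r$ has measure $0$ unless it has one factor in each coordinate, in which case its absolute measure is at most $s^{-r}$. Any bound for a single cell in terms of the largest such measure must therefore lose a factor of at least $(k/r)^r$.
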